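# Hindsight Rationality with Arbitrary Features via Ramp Policies and Capped Implicit Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural replicator dynamics (NeuRD) is meant to carry the regret guarantee of Hedge over to function approximation. We show that, with linear preferences and exact advantages in one-step problems, NeuRD has sublinear regret if and only if its features act as a lookup table. Its Monte Carlo variant with capped implicit exploration (NeuRD-CIX) can be repaired, however, by replacing the softmax with the ramp of regret matching. In every finite-horizon problem with perfect recall, and for arbitrary bounded features that may change during learning, the resulting algorithm has regret $O((BHWT)^{2/3})$ with high probability. The bound holds against every policy whose realization plan is linear in the features with weight norm at most $B$. Here $H$ is the horizon and $W$ measures the branching of the agent's own actions. The number of states and the feature dimension do not appear, and nothing is assumed about representing values or regrets. We prove that no algorithm improves the dependence on $B$, $W$ and $T$. In zero-sum games, a typical iterate of regularized self-play is an approximate Nash equilibrium whenever the features represent one regularized equilibrium.

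## 1 Introduction

NeuRD (Hennes et al., 2020) trains a function approximator with one gradient step per sample, and it reduces to Hedge when the approximator is a table. Morrill et al. (2022) control its variance with capped implicit exploration (CIX). They prove a high probability bound for bandits without shared parameters and ask which changes of architecture would help. Neither paper bounds regret when an update for one action also moves the preferences for others, which is the purpose of function approximation.

Existing guarantees in that setting place demands on the approximator. Bounds for regression-based methods contain the error made in fitting regrets or advantages throughout training (Waugh et al., 2015; Brown et al., 2019; D'Orazio et al., 2020; Peng et al., 2026). Other bounds assume linear rewards (Neu and Olkhovskaya, 2020; Zhao et al., 2025).

In this work, we characterize the linear architectures for which NeuRD has sublinear regret in one-step problems, and we find that none of them generalize (Theorem 1). We then show that a ramp policy makes the NeuRD-CIX update sound for *every* bounded feature map (Theorem 2). The only approximation error in the bound is that of the policy the agent is compared to. The rate is minimax optimal up to a factor of $H^{2/3}$ (Theorem 3), and it leads to an equilibrium guarantee for self-play (Theorem 4). To our knowledge, these are the first guarantees for an on-policy, first-order method with shared parameters in imperfect-information games that assume nothing about values or regrets.

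Our analysis uses the norm argument common to the perceptron (Novikoff, 1962) and regret matching (Hart and Mas-Colell, 2000), a connection developed by Cesa-Bianchi and Lugosi (2003). For one-step problems, dimension-free $T^{2/3}$ upper bounds against hinge-type benchmarks are known (Kakade et al., 2008; Foster and Krishnamurthy, 2018), and the latter work also normalizes rectified scores.

## 2 Background

### 2.1 Partially Observable History Processes

We use the *partially observable history process* (*POHP*) terminology of Morrill et al. (2022). An agent interacts with a *daimon*, who stands for chance, opponents and everything else outside the agent's control. The agent has a countable set of *states* $\mathcal S$, a finite action set at each state, and a *policy* $\pi(a\mid s)$. An episode produces a *trajectory* $Z=(s_1,a_1,\dots,s_n,a_n)$ with $n\le H$, and a *return* $G\in[-1,0]$.

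We assume *perfect recall*: each state determines the state–action pairs that precede it. The *realization plan* of $\pi$ is then well defined by
$$p_\pi(s_i,a_i)=\prod_{j\le i}\pi(a_j\mid s_j),\qquad p_\pi(Z)=p_\pi(s_n,a_n).$$
Against a daimon policy $\sigma$, trajectory $z$ has probability $d_\sigma(z)p_\pi(z)$, and the pair $(s,a)$ is visited with probability $d_\sigma(s)p_\pi(s,a)$. Neither the factors $d_\sigma$ nor the law of $G$ given the trajectory depend on $\pi$. The expected return is $\upsilon(\pi;\sigma)$.

A POHP has *width* at most $W$ if some *reference policy* $\bar\pi$ satisfies $p_{\bar\pi}\ge 1/W$ everywhere. With at most $K$ actions per state, the uniform policy gives $W\le K^H$. Width ignores the daimon's branching. In poker, it depends on the betting rules and not on the number of cards.

### 2.2 Regret and Features

On round $t$, the agent chooses $\pi^t$. The daimon chooses $\sigma^t$ knowing $\pi^t$ and the past, and the agent observes one trajectory and its return. The *cumulative regret* for policy $x$ is
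$$\rho^{1:T}(x)=\sum_{t=1}^T\big(\upsilon(x;\sigma^t)-\upsilon(\pi^t;\sigma^t)\big).$$
The agent is *hindsight rational* if $\sup_x\rho^{1:T}(x)\le o(T)$. We write $\mathbb E_t$ for expectation given everything determined before episode $t$, and $d^t$ for $d_{\sigma^t}$.

The agent's *preferences* are $f^t(s,a)=\langle\theta^t,\phi^t(s,a)\rangle$, with $\theta^1=0$. The *features* $\phi^t$ take values in a separable Hilbert space and are scaled so that
$$\|\phi^t(s,a)\|\le1,\qquad \Big\|\sum_a\phi^t(s,a)\Big\|\le1. \tag{1}$$
Unless we call them *fixed*, the features may depend arbitrarily on the past. For example, they may be the normalized last hidden layer of a network whose lower layers are trained by any method.

After sampling action $A$ at state $s$, NeuRD-CIX adds to $\theta^t$ the vector
$$\alpha^t\,\frac{G}{\min\{1,\pi^t(A\mid s)+\eta^t\}}\sum_a\big(\mathbb 1\{a=A\}-\pi^t(A\mid s)\big)\phi^t(s,a). \tag{2}$$
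Here $\pi^t(\cdot\mid s)$ is the softmax of $f^t(s,\cdot)$, $\alpha^t$ is a step size, and $\eta^t\in[0,1]$ is the *implicit exploration* parameter (Kocák et al., 2014; Neu, 2015).

## 3 NeuRD Updates with Shared Features

We first remove sampling noise and sequential structure. Consider a finite POHP with $H=1$, at least two actions per state, and fixed features. Let $q^t(s,a)$ be the expected return of action $a$ at state $s$. The *exact NeuRD update* is
$$\theta^{t+1}=\theta^t+\alpha\sum_{s,a}r^t(s,a)\phi(s,a),\qquad r^t(s,a)=d^t(s)\Big(q^t(s,a)-\sum_b\pi^t(b\mid s)q^t(s,b)\Big). \tag{3}$$
Thus $f^{t+1}=\alpha\Gamma R^t$, where $\Gamma$ is the Gram matrix of the features and $R^t=r^1+\dots+r^t$.

**Definition 1.** Features are *tabular* if
$$\Gamma_{(s,a),(s',a')}=\lambda_{s,a}\mathbb 1\{(s,a)=(s',a')\}+\gamma_{s,s'}$$
for real numbers $\gamma_{s,s'}$ and $\lambda_{s,a}\ge0$, where at most one $\lambda_{s,a}$ per state is zero.

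The softmax ignores the contribution of $\gamma$. Tabular features therefore give the same policies as a lookup table with step size $\alpha\lambda_{s,a}$ at entry $(s,a)$.

**Theorem 1.** *Consider update (3) with a softmax policy.*

1. *If the features are tabular, then some step size $\alpha=\alpha(T)\in(0,1]$ gives regret $o(T)$ against every daimon.*
2. *Otherwise, there is a $c>0$ such that, for all large $T$ and every $\alpha\in(0,1]$, some daimon forces regret at least $cT$.*

**The proof is in Appendix A.** The second part holds even if the features can represent every policy. Its main step drives the policy around a closed loop that accumulates regret on each lap. Barakat et al. (2026) use a related integrability obstruction for gradient descent on hidden-convex losses.

The two obvious repairs each fail on their own, even in a stationary bandit with linearly independent features.

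**Example 1 (CIX with a softmax).** Two actions have features $(\frac12,\frac14)$ and $(\frac14,0)$, and returns $0$ and $-1$. Run (2) with any $\alpha^t,\eta^t\in[0,1]$, and let $y=f(1)-f(2)$. Only the second action causes an update. It adds $\alpha^t(\pi(2)-\frac14)/(4\beta)$ to $y$, where $\beta$ is the denominator in (2). While $y\le\log3$, we have $\beta\ge\pi(2)\ge\frac14$ and $\pi(2)-\frac14\le(\log3-y)/4$. Hence $y$ never exceeds $\log 3$, and regret is at least $T/4$.

The *ramp policy* of regret matching plays each action with probability proportional to $\max\{f(s,a),0\}$. If no preference at $s$ is positive, we let it play uniformly *among the actions of largest preference*.

**Example 2 (exact advantages with a ramp).** Three actions have returns $(-\frac13,0,-1)$, and $\Gamma$ is proportional to $vv^\top+I/4$ with $v=(1,-1,-1)$. The advantage vector is a positive multiple of $(1,4,-5)$ under the uniform policy, and of $(0,1,-2)$ when the first action is played. The matrix $\Gamma$ maps both to vectors with signs $(+,-,-)$. Update (3) with a ramp policy therefore plays the first action from round two on, and regret is at least $T/3$.

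We now show that the two repairs succeed together.

## 4 Ramp NeuRD-CIX

**Definition 2.** *Ramp NeuRD-CIX* plays the ramp policy $\pi^t$ of $f^t$. After observing $Z=(s_1,a_1,\dots,s_n,a_n)$ and $G$, it sets $\beta=\min\{1,p_{\pi^t}(Z)+\eta^t\}$ and
$$\widehat r^{\,t}(s_i,a)=\frac G\beta\Big(\prod_{j>i}\pi^t(a_j\mid s_j)\Big)\big(\mathbb 1\{a=a_i\}-\pi^t(a_i\mid s_i)\big),$$
with $\widehat r^{\,t}=0$ at unvisited states. The update is
$$\theta^{t+1}=\theta^t+g^t,\qquad g^t=\sum_{s,a}\widehat r^{\,t}(s,a)\phi^t(s,a). \tag{4}$$

When $H=1$, this is update (2). For longer horizons, we correct for the probability of the whole trajectory, as in outcome sampling (Lanctot et al., 2009) and the implicit exploration estimator of Kozuno et al. (2021). A constant step size would have no effect, because the ramp policy is scale invariant.

Every action $A$ that the ramp policy plays with positive probability satisfies
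$$f(s,A)\ \ge\ \pi(A\mid s)\sum_af(s,a). \tag{5}$$
If some preference is positive, this holds because $f(s,A)=\pi(A\mid s)\sum_a\max\{f(s,a),0\}$. Otherwise, if there are $k$ maximizers, then $\pi(A\mid s)=1/k$ and the sum is at most $kf(s,A)$. Since $G\le0$, applying (5) at each visited state gives
$$\langle\theta^t,g^t\rangle\le0 \tag{6}$$
on every round, whatever the features are.

This explains the examples. The softmax violates (5). Exact advantages can push a negative preference further down, which violates (6). The CIX estimate instead assigns the best possible value, zero, to actions that were not played. It also controls variance without forced exploration, which could violate (5).

For a policy $x$ and weights $w$, define the *representation error*
$$\varepsilon^t(x,w)=\sum_{s,a}d^t(s)\,\big|p_x(s,a)-\langle w,\phi^t(s,a)\rangle\big|.$$
It is at most $W$ times the expected total error along a trajectory of the reference policy.

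**Theorem 2.** *Consider a POHP with horizon $H$ and width at most $W$, any daimon, and any features satisfying (1). Fix $1\ge\eta^1\ge\dots\ge\eta^T>0$ and $\delta\in(0,1)$, and let $\iota=\log(3/\delta)$. With probability at least $1-\delta$, ramp NeuRD-CIX satisfies*
$$\rho^{1:T}(x)\le\sum_{t=1}^T\varepsilon^t(x,w)+W\sum_{t=1}^T\eta^t+H\|w\|\Bigg(6\sqrt{W\iota\sum_{t=1}^T\frac1{\eta^t}}+\frac{5\iota}{\eta^T}\Bigg)$$
*simultaneously for all policies $x$ and all weights $w$. In particular, if $B\ge1$ and $\eta^t=\min\{1,(B^2H^2\iota/(WT))^{1/3}\}$, then for all $x$ and all $\|w\|\le B$,*
$$\rho^{1:T}(x)\le\sum_{t=1}^T\varepsilon^t(x,w)+12\,(BHWT)^{2/3}\iota^{1/3}. \tag{7}$$

**The proof is in Appendix B.**

**Corollary 1.** *Suppose the POHP is finite, and that some block of feature coordinates is fixed and linearly independent across state–action pairs. With $\eta^t=t^{-1/3}$, ramp NeuRD-CIX is almost surely hindsight rational, however the remaining coordinates change subject to (1).*

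*Proof.* Every realization plan is represented exactly by weights supported on the fixed block, and their norms are uniformly bounded. Apply Theorem 2 with $\delta=T^{-2}$ for each $T\ge2$, and then the Borel–Cantelli lemma. ∎

The benefit in large problems is that $B$ need not grow with $\mathcal S$. If the features include indicators for the state–action pairs of a perfect-recall abstraction, then every policy of that abstraction has zero error. Its weight norm is controlled by the size of the abstraction. If the features include several overlapping abstractions, the agent competes with all of them and with their mixtures.

The benchmark differs from the set of all ramp policies. That set contains threshold rules, against which no online learner has sublinear regret (Littlestone, 1988).

The rate in (7) cannot be improved by choosing another algorithm.

**Theorem 3.** *Let $B\ge3$, let $W\ge2$ be even, and let $T\ge W$. There is a finite POHP with $H=1$, $W$ actions per state, and fixed features satisfying (1), with the following property. For every learning algorithm, there are a daimon and a policy $x$, represented without error by some $\|w\|\le B$, such that*
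$$\mathbb E[\rho^{1:T}(x)]\ge\tfrac1{72}\min\{T,(BWT)^{2/3}\}.$$
*If $W=2^H$, the same holds in a POHP with horizon $H$ and two actions per state.*

**The proof is in Appendix C.** The feature dimension in this construction grows with $T$, so it is consistent with $\sqrt T$ bounds that depend on the size of the game (Kozuno et al., 2021).

## 5 Self-Play

Can the algorithm solve a game when the features cannot represent best responses?

Consider a finite two-player game with perfect recall in which each player has horizon at most $H$ and width at most $W$. At each terminal history $z$, the two returns lie in $[-1,0]$ and sum to $-1$, so the game is zero-sum up to a constant. We identify player $i$'s policy with its realization plan $x_i(z)$. Let $c(z)$ be chance's contribution to the probability of $z$, and let $\bar x_i$ be the plan of player $i$'s reference policy. The expected return $\upsilon_i$ is bilinear in the two plans. Distance from equilibrium is measured by
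$$\mathrm{NashConv}(x)=\sum_{i=1}^2\Big(\max_{y_i}\upsilon_i(y_i,x_{-i})-\upsilon_i(x_i,x_{-i})\Big),$$
where the maximum ranges over *all* policies.

Regularization is a standard way to make tabular iterates converge (Perolat et al., 2021; Sokota et al., 2023; Liu et al., 2025). We use a quadratic regularizer that can be sampled. Define
$$\langle x,y\rangle_i=\sum_zc(z)\bar x_{-i}(z)x(z)y(z).$$
For $\tau\in(0,\frac12]$, a *$\tau$-regularized equilibrium* $x^*$ is an equilibrium for the payoffs $(1-\tau)\upsilon_i(x_i,x_{-i})-\frac\tau2\|x_i\|_i^2$. One exists by the minimax theorem.

In *regularized self-play*, each player runs ramp NeuRD-CIX with its own parameters and collects one episode per round:

- With probability $1-\tau$, player $i$ faces the other player's current policy and receives the game's return.
- With probability $\tau$, player $i$ faces the other player's reference policy and receives $-x_i^t(z)$, which is minus the product of its own action probabilities.

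**Theorem 4.** *Suppose the features are fixed and $B\ge1$. Suppose also that each $x_i^*$ is represented by weights of norm at most $B$, with error at most $\varepsilon$ against every opponent policy. Set $\eta^t$ as in (7) with $\iota=\log(6/\delta)$. Then, with probability at least $1-\delta$, regularized self-play satisfies*
$$\frac1T\sum_{t=1}^T\mathrm{NashConv}(x^t)\le2\tau+2W\sqrt{\frac{\varepsilon+12(BHW)^{2/3}(\iota/T)^{1/3}}{\tau}}.$$

**The proof is in Appendix D.** If $\varepsilon=0$, the right side is at most $4\tau$ after $O(B^2H^2W^8\iota/\tau^9)$ rounds, whatever the number of states. We have not optimized these exponents. The bound concerns the iterates themselves. One can stop at a uniformly random round and keep the current parameters, without averaging policies.

## 6 Conclusion

We showed that NeuRD loses its regret guarantee as soon as its features generalize. We also showed that a ramp policy and CIX estimates together restore a guarantee for all bounded features, at the optimal dimension-free rate in $B$, $W$ and $T$. The features only need to represent the comparison policy or, in self-play, one regularized equilibrium.

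Several problems remain. Is the factor $H^{2/3}$ necessary? Is a dimension-free $\sqrt T$ rate possible against a daimon that does not adapt? Theorem 2 permits any training of the hidden layers, but when does such training provably reduce the representation error?

## A Proof of Theorem 1

### Tabular features

Regret is at most $\sum_s\max_aR^T(s,a)$, so we fix a state and drop it from the notation. The policy there is proportional to $e^{\alpha\lambda_aR_a}$. Let $R_0$ be the entry of $R$ at the action with $\lambda_a=0$, or zero if there is no such action. Define
$$Y=\sum_{a:\lambda_a>0}\frac{e^{\alpha\lambda_aR_a}}{\lambda_a},\qquad\Phi=Y+\alpha R_0.$$
Take $\alpha=T^{-2/3}$, with $T$ large enough that $\alpha\lambda_{\max}\le1$. Recall that $|r_a|\le1$ and that $e^v\le1+v+v^2$ for $|v|\le1$. One round therefore increases $\Phi$ by at most
$$\alpha\sum_ae^{\alpha\lambda_aR_a}r_a+\alpha^2\lambda_{\max}^2Y.$$
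The first term is zero because $\sum_a\pi_ar_a=0$. Since $Y\le\Phi+\alpha T$, the quantity $\Phi+\alpha T$ grows by a factor of at most $\exp(\lambda_{\max}^2\alpha^2T)$ over all $T$ rounds. As $\alpha^3T^2=1$, this gives $\Phi\le O(1)$.

Hence $R_0\le O(1/\alpha)$ and $Y=O(T^{1/3})$. Every $R_a$ is thus at most $O(T^{2/3}\log T)$.

### Non-tabular features

All constants below depend only on the POHP and the features.

Let $E$ be the space of vectors on state–action pairs that sum to zero at each state, and let $P$ be the orthogonal projection onto $E$. The policy $\pi(y)$ is determined by $y=Pf$.

For any $u\in E$ with $\|u\|_\infty\le1/(2|\mathcal S|)$, the daimon can *play $u$*: it draws a uniform state and pays $-\frac12+|\mathcal S|u(s,a)$. The instantaneous regret for $x$ is then $\langle x-\pi(y),u\rangle$. The advantage vector is $Qu$, where $Q$ is block diagonal with blocks $I-\mathbf 1\pi_s^\top$. The update becomes
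$$y\leftarrow y+\alpha M(y)u,\qquad M(y)=P\Gamma Q:E\to E.$$

If $M(0)$ is singular, the daimon repeatedly plays a nonzero vector in its kernel. The policy stays uniform and regret is linear. We may therefore assume that $M$ is invertible on a closed ball around $0$.

For a policy $x$ and a piecewise smooth loop $\ell$ in this ball that starts and ends at $0$, let
$$I(x,\ell)=\oint_\ell\big\langle x-\pi(y),M(y)^{-1}dy\big\rangle.$$

**Case 1: some $I(x,\ell)$ is nonzero.** By reversing the loop if needed, assume that its value $I$ is positive. Parameterize $\ell$ by $[0,1]$. For a large constant $C$, let $n=\lceil C/\alpha\rceil\le2C/\alpha$ and $y_k=\ell(k/n)$. Playing
$$u_k=M(y_k)^{-1}(y_{k+1}-y_k)/\alpha$$
moves the agent exactly from $y_k$ to $y_{k+1}$. Since $\|u_k\|=O(1/C)$, these plays are allowed when $C$ is large.

The regret over one lap is $1/\alpha$ times a Riemann sum for $I$ with at least $C$ steps. It is therefore at least $I/(2\alpha)$ when $C$ is large. If $n\le T$, the daimon completes $\lfloor T/n\rfloor\ge T/(2n)$ laps and then plays $0$. Regret is at least $IT/(8C)$.

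If $n>T$, then $\alpha T<2C$. Fix a nonzero $u\in E$. There are a policy $x'$ and constants $c_0,c_1>0$ such that $\langle x'-\pi(y),u\rangle\ge c_0$ whenever $\|y\|\le c_1$. Since $M$ is bounded, always playing $\epsilon u$ for a small enough constant $\epsilon$ keeps $\|y\|\le c_1$ for $T$ rounds. Regret is at least $c_0\epsilon T$.

**Case 2: every $I(x,\ell)$ is zero.** Differences of policies span $E$, so the $E$-valued form $M^{-1}dy$ is exact on the ball. Write it as $dU$. The form $\langle\pi,dU\rangle$ is then exact as well.

Let $D=\operatorname{diag}(\pi)$. The Jacobian of the softmax is $J=Q^\top D$, and $JP=J$. Since $\langle\pi,dU\rangle$ is closed,
$$\langle Jh,M^{-1}h'\rangle=\langle Jh',M^{-1}h\rangle\qquad\text{for all }h,h'\in E.$$
Substitute $h=Mu$ and $h'=Mu'$, and put $r=Qu$ and $r'=Qu'$. This gives $\langle D\Gamma r,r'\rangle=\langle D\Gamma r',r\rangle$, or
$$\sum_{i,j}(\pi_i-\pi_j)\Gamma_{ij}r_ir'_j=0, \tag{8}$$
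where $i$ and $j$ range over state–action pairs. Equation (8) holds for all $r$ and $r'$ that have mean zero under $\pi$ at every state.

Let $a\ne b$ be pairs at one state, and let $k$ be any pair other than these two. Choose a pair $k'\ne k$ at the state of $k$, taking $k'=a$ if that is also the state of $a$. Insert
$$r=\pi_be_a-\pi_ae_b,\qquad r'=\pi_{k'}e_k-\pi_ke_{k'}$$
into (8). The result is a polynomial identity in $\pi$ on a relatively open set of policies, so it holds for all policies. Evaluating it where $\pi_a=\pi_b=\frac12$, $\pi_k=0$ and $\pi_{k'}>0$ gives $\Gamma_{ak}=\Gamma_{bk}$.

By the symmetry of $\Gamma$, each off-diagonal entry therefore depends only on the two states involved. So $\Gamma$ has the form in Definition 1 for some real numbers $\lambda$. Since $M(0)=P\Gamma P$ is invertible on $E$, any two pairs $a\ne b$ at the same state satisfy
$$\lambda_a+\lambda_b=\|\phi_a-\phi_b\|^2>0.$$
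The features are not tabular, so some $\lambda_a$ must be negative. Let $b$ be another pair at the same state, so that $\lambda_b>|\lambda_a|$.

The daimon now always presents this state, paying $0$ for $b$ and $-1$ for every other action. The regret for playing $b$ is $S_t=\sum_{j\le t}(1-\pi^j_b)$, and
$$f_b^{t+1}-f_a^{t+1}=\alpha\big((\lambda_b-\lambda_a)S_t-|\lambda_a|t\big).$$
Let $\kappa=|\lambda_a|/(4(\lambda_b-\lambda_a))<\frac18$. If $S_T<\kappa T$, this difference is negative for every $t\in[T/4,T]$. Then $\pi_b\le\frac12$ on at least $T/2$ rounds, which gives $S_T\ge T/4$, a contradiction. Regret is therefore at least $\kappa T$. ∎

## B Proof of Theorem 2

We need Theorem 3.4 of Pinelis (1994), stated here for Hilbert spaces and in its weaker Bernstein form.

**Lemma 1.** *Let $X^1,\dots,X^T$ be martingale differences in a separable Hilbert space. Suppose that, almost surely, $\|X^t\|\le a$ and $\sum_t\mathbb E_t\|X^t\|^2\le V$. Then, for every $r>0$,*
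$$\mathbb P\Big[\Big\|\sum_tX^t\Big\|\ge r\Big]\le2\exp\Big(-\frac{r^2}{2V+2ar/3}\Big).$$

The next lemma relates one round of regret to the expected update $\bar g^t=\mathbb E_t[g^t]$.

**Lemma 2.** *On every round, $\mathbb E_t[1/p_{\pi^t}(Z)]\le W$. Moreover, for all $x$ and $w$,*
$$\upsilon(x;\sigma^t)-\upsilon(\pi^t;\sigma^t)\le\langle w,\bar g^t\rangle+\varepsilon^t(x,w)+W\eta^t.$$

*Proof.* We drop the index $t$. The definition of width gives
$$\mathbb E[1/p_\pi(Z)]\le\sum_zd(z)\le W\sum_zd(z)p_{\bar\pi}(z)=W.$$
Similarly, $\sum_{s,a}d(s)\le HW$, because a trajectory contains at most $H$ pairs. All sums below therefore converge absolutely.

Along the sampled trajectory, let $m_i=p_x(s_i,a_i)\prod_{j>i}\pi(a_j\mid s_j)$ and $m_0=p_\pi(Z)$. By perfect recall, $\sum_ap_x(s_i,a)=p_x(s_{i-1},a_{i-1})$, where the right side is read as $1$ when $i=1$. Hence
$$\sum_ap_x(s_i,a)\widehat r(s_i,a)=\frac G\beta(m_i-m_{i-1}).$$
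Summing over $i$ gives
$$\sum_{s,a}p_x(s,a)\widehat r(s,a)=\frac G\beta\big(p_x(Z)-p_\pi(Z)\big). \tag{9}$$

We bound the expectations of the two terms on the right. Let $\bar G(z)\le0$ be the mean return given trajectory $z$. Since $p_\pi\le\beta$,
$$\mathbb E\Big[\frac G\beta p_x(Z)\Big]=\sum_{z:\,p_\pi(z)>0}d(z)p_x(z)\bar G(z)\frac{p_\pi(z)}{\beta(z)}\ge\upsilon(x;\sigma).$$
Since also $\beta-p_\pi\le\eta$,
$$\mathbb E\Big[\frac G\beta p_\pi(Z)\Big]-\upsilon(\pi;\sigma)=\mathbb E\Big[|G|\frac{\beta-p_\pi(Z)}\beta\Big]\le\eta\,\mathbb E\Big[\frac1{p_\pi(Z)}\Big]\le W\eta.$$
Writing $\bar r=\mathbb E[\widehat r\,]$, equation (9) now implies
$$\upsilon(x;\sigma)-\upsilon(\pi;\sigma)\le\sum_{s,a}p_x(s,a)\bar r(s,a)+W\eta. \tag{10}$$

It remains to replace $p_x$ by its linear approximation. Define $\widehat q(s,a)=Gp_\pi(Z)/(\beta p_\pi(s,a))$ at visited pairs, and $\widehat q(s,a)=0$ elsewhere. Then
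$$\widehat r(s,a)=\widehat q(s,a)-\sum_b\pi(b\mid s)\widehat q(s,b).$$
Each $\widehat q(s,b)$ has mean in $[-d(s),0]$, so $|\bar r(s,a)|\le d(s)$. Consequently,
$$\sum_{s,a}p_x(s,a)\bar r(s,a)\le\sum_{s,a}\langle w,\phi(s,a)\rangle\bar r(s,a)+\varepsilon(x,w)=\langle w,\bar g\rangle+\varepsilon(x,w).$$
Substituting this into (10) completes the proof. ∎

*Proof of Theorem 2.* Sum Lemma 2 over the rounds and use $\theta^{T+1}=\sum_tg^t$ to obtain
$$\rho^{1:T}(x)\le\sum_t\varepsilon^t(x,w)+W\sum_t\eta^t+\|w\|\Big(\|\theta^{T+1}\|+\Big\|\sum_t(g^t-\bar g^t)\Big\|\Big). \tag{11}$$
The two norms in parentheses do not involve $x$ or $w$, so bounding them proves the theorem for all comparisons at once.

By (1), each visited state contributes a vector of norm at most $2/\beta$ to $g^t$. Also, $\beta\ge\max\{p_{\pi^t}(Z),\eta^t\}$. With the first part of Lemma 2, this gives
$$\|g^t\|\le b:=\frac{2H}{\eta^T},\qquad\sum_t\mathbb E_t\|g^t\|^2\le V:=4H^2W\sum_t\frac1{\eta^t}.$$

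For the first norm, (6) gives $\|\theta^{t+1}\|^2\le\|\theta^t\|^2+\|g^t\|^2$. Since $e^v\le1+2v$ on $[0,1]$, the process
$$\exp\Big(b^{-2}\sum_{j\le t}\big(\|g^j\|^2-2\mathbb E_j\|g^j\|^2\big)\Big)$$
is a supermartingale. By Markov's inequality, with probability at least $1-\delta/3$,
$$\|\theta^{T+1}\|^2\le\sum_t\|g^t\|^2\le2V+b^2\iota.$$

For the second norm, apply Lemma 1 with $a=2b$. With probability at least $1-2\delta/3$,
$$\Big\|\sum_t(g^t-\bar g^t)\Big\|\le\sqrt{2V\iota}+\tfrac43b\iota.$$
As $\iota\ge1$, the two norms sum to at most $2\sqrt{2V\iota}+\frac73b\iota$. Substituting into (11) proves the first claim.

For (7), let $\eta=(B^2H^2\iota/(WT))^{1/3}$ and $U=W\eta T=(BHWT)^{2/3}\iota^{1/3}$. If $\eta>1$, then $U>T$ and there is nothing to prove. Otherwise,
$$BH\sqrt{W\iota T/\eta}=U,\qquad BH\iota/\eta=U\eta/(BH)\le U.$$
The three terms after the representation error thus sum to at most $12U$. ∎

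## C Proof of Theorem 3

Let $m=W/2$, and set
$$N=\lceil(BmT)^{2/3}\rceil\ge m,\qquad\mu=\min\Big\{\frac1m,\frac B{4\sqrt N}\Big\}.$$

**The POHP.** There are $2N$ *items*, and $e_0,\dots,e_{2N}$ are orthonormal vectors. A state displays a list of $m$ distinct items. Each displayed item $i$ offers a *risky* action with feature $e_i/2$ and a *safe* action with feature $e_0/(2m)-e_i/2$. The features at a state sum to $e_0/2$, so (1) holds.

**The comparison policy.** For $\xi\in\{0,1\}^{2N}$, let $w=2e_0+2\mu\sum_i\xi_ie_i$. These weights assign $\mu\xi_i$ to item $i$'s risky action and $1/m-\mu\xi_i$ to its safe action. At every state, the assigned values are non-negative and sum to one, so they define a policy $x_\xi$ with no representation error. Moreover,
$$\|w\|^2\le4+8\mu^2N\le4+B^2/2\le B^2.$$

**The daimon.** Safe actions return $-\frac14$. Item $i$'s risky action returns $0$ if $\xi_i=1$ and $-1$ otherwise. The daimon begins by displaying the first $m$ items. Whenever the agent takes a risky action, the daimon replaces that item with the next unused one. After $N$ risky actions, every action returns $-\frac14$ for the remaining rounds. Call the rounds up to that point *active*.

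**The regret.** Draw $\xi$ uniformly. On each active round, the bits of the displayed items are independent and uniform given the agent's observations. We measure returns relative to $-\frac14$. Each risky action taken by the agent has expected gain $-\frac14$. On each active round, $x_\xi$ has expected gain $\mu m/8$. Therefore,
$$\mathbb E[\rho^{1:T}(x_\xi)]=\mathbb E\Big[\frac{\#\text{risky actions}}4+\frac{\mu m}8\,\#\text{active rounds}\Big]\ge\min\Big\{\frac N4,\frac{\mu mT}8\Big\},$$
because either $N$ risky actions are taken or all $T$ rounds are active.

Since $(BmT)^{2/3}\le N\le2(BmT)^{2/3}$, the right side is at least
$$\min\Big\{\frac T8,\frac{(BmT)^{2/3}}{32\sqrt2}\Big\}\ge\frac1{72}\min\{T,(BWT)^{2/3}\}.$$
Some fixed $\xi$ attains at least this average.

If $W=2^H$, let the agent select a displayed item through $H-1$ binary decisions before choosing between risky and safe. Give both actions at depth $j<H$ the feature $2^{-j-1}e_0$. The same $w$ assigns them the value $2^{-j}$, which is the realization plan of a uniform choice of item. The rest of the argument is unchanged. ∎

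## D Proof of Theorem 4

From player $i$'s point of view, the sampling procedure on round $t$ is a daimon policy with returns in $[-1,0]$. Against it, a plan $y_i$ has expected return
$$(1-\tau)\upsilon_i(y_i,x^t_{-i})-\tau\langle y_i,x_i^t\rangle_i.$$
Its factors $d^t$ are a mixture of those of two opponent policies, so the representation error of $x_i^*$ is at most $\varepsilon$.

Let $\zeta=\varepsilon+12(BHW)^{2/3}(\iota/T)^{1/3}$. By (7) and a union bound, with probability at least $1-\delta$, each player's regret for $x_i^*$ is at most $\zeta T$. We work on this event.

Write $\Delta_i^t=x_i^*-x_i^t$. Player $i$'s instantaneous regret for $x_i^*$ is
$$(1-\tau)\upsilon_i(\Delta_i^t,x_{-i}^t)-\tau\langle\Delta_i^t,x_i^t\rangle_i.$$
The first-order optimality condition for $x_i^*$ is
$$(1-\tau)\upsilon_i(\Delta_i^t,x_{-i}^*)-\tau\langle\Delta_i^t,x_i^*\rangle_i\ge0.$$
Subtracting the second expression from the first shows that the instantaneous regret is at least
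$$\tau\|\Delta_i^t\|_i^2-(1-\tau)\upsilon_i(\Delta_i^t,\Delta_{-i}^t).$$
The two players' bilinear terms cancel, because $\upsilon_1+\upsilon_2$ is constant on pairs of plans. Summing over players and rounds gives
$$\frac1T\sum_{t=1}^T\sum_{i=1}^2\|\Delta_i^t\|_i^2\le\frac{2\zeta}\tau. \tag{12}$$

Next we bound the exploitability of $x^*$. Every plan satisfies $\|y_i\|_i^2\le\sum_zc(z)\bar x_{-i}(z)y_i(z)=1$. No deviation from $x^*$ can therefore raise $\upsilon_i$ by more than $\tau/(2(1-\tau))$. Hence $\mathrm{NashConv}(x^*)\le2\tau$.

Finally, we compare $x^t$ with $x^*$. Both reference plans are at least $1/W$, so every plan $y_i$ satisfies
$$\sum_z\frac{c(z)y_i(z)^2}{\bar x_i(z)}\le W^2\sum_zc(z)y_i(z)\bar x_{-i}(z)=W^2.$$
By the Cauchy–Schwarz inequality,
$$|\upsilon_i(y_i,\Delta_{-i}^t)|\le\sum_zc(z)y_i(z)|\Delta_{-i}^t(z)|\le W\|\Delta_{-i}^t\|_{-i}.$$
Since $\mathrm{NashConv}(x)=1+\sum_i\max_{y_i}\upsilon_i(y_i,x_{-i})$, it follows that
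$$\mathrm{NashConv}(x^t)\le2\tau+W\big(\|\Delta_1^t\|_1+\|\Delta_2^t\|_2\big),$$
where the subscripts on the norms index the players. By (12) and the Cauchy–Schwarz inequality, the average over $t$ of the term in parentheses is at most $2\sqrt{\zeta/\tau}$. ∎
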